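# Finite-Action CVaR-Constrained Markov Decision Processes with Analytic Cost Noise: Global Optimization in O(log(1/ε)) Sweeps for Most Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We maximize expected total reward over a finite horizon, subject to a budget $C$ on the Conditional Value-at-Risk (CVaR) of a total cost that accumulates with additive i.i.d. noise. This problem is non-convex. We give an algorithm that, for every feasible budget and every zero-mean noise density, comes within $\varepsilon$ of the global optimum while exceeding the budget by at most $\varepsilon$. Our main result is its rate. Suppose that finitely many controls are available at time zero and that the noise density satisfies an analyticity condition, as Gaussian and logistic densities do. Then, for every model and every risk level $\alpha$, the number of dynamic programming sweeps is $O(\log(1/\varepsilon))$ on average over $C$. For finite models with Gaussian noise of variance $\sigma^2$, and outside a set of budgets of measure $\delta$, the running time is polynomial in the input length, the horizon, $\sigma^{\pm1}$, $1/\alpha$, $1/\delta$ and $\log(1/\varepsilon)$. Such a bound cannot hold for all budgets unless P = NP.

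**Index Terms**—Constrained Markov decision processes; Conditional Value-at-Risk; Global optimization; Smoothed analysis.

## I. INTRODUCTION

A Markov decision process (MDP) with a constraint on expected cost is a linear program in its occupation measure [2]. With one constraint, bisection on the Lagrange multiplier solves it to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ passes of dynamic programming. A constraint on CVaR destroys this structure. CVaR is concave in the law of the cost, so the feasible laws need not form a convex set and there can be a duality gap.

Borkar and Jain [1] introduced the finite-horizon CVaR-constrained problem with noisy costs, motivated by re-insurance. Their offline algorithm adjusts a threshold $\beta$ and a multiplier $\lambda$ in nested loops around a backward recursion. Their convergence result [1, Lemmas 2 and 3] assumes a separable cost and Lipschitz continuity of the tail probability under the policy that is greedy for $\beta$. It concerns the limiting quantile and complementary slackness conditions, and it gives no rate.

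We show that the global optimum can be found without these assumptions, and that for most budgets it can be found at the rate of the convex case. Call one backward pass at one multiplier a *sweep*. With finitely many controls at time zero, we prove the following.

1. For every noise density and every budget, our algorithm stops with a globally $\varepsilon$-optimal, $\varepsilon$-feasible policy or a correct report of infeasibility. No Slater condition is needed. This part extends to the compact control spaces of [1].
2. If the density has bounded variation, it uses $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ sweeps for every budget.
3. If the density is also analytic in the sense of (H2) below, it uses $O(\log(1/\varepsilon))$ sweeps on average over the budget. The model and the risk level are arbitrary, and the constant does not depend on the state space.

For finite models with Gaussian noise we count all bit operations and obtain time polynomial in $\log(1/\varepsilon)$ for most budgets. For worst-case budgets the same task is NP-hard.

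Two facts drive the proof. A single sweep treats all thresholds at once. Moreover, for every slope $\lambda$, a penalized version of the optimal value, tilted by $\lambda C$, changes monotonicity only boundedly often as $C$ varies. This second fact takes the place of convexity.

**Literature overview of risk-constrained MDPs and global methods**

We use the variational formula of Rockafellar and Uryasev [3] and the state augmentation of Bäuerle and Ott [4], in which the threshold becomes an initial condition. Haskell and Jain [5] developed occupation measure formulations on the augmented space. Chow et al. [6] proved convergence of policy gradient and actor-critic methods to local optima. Ghosh and Moharrami [7] obtained polynomial learning rates under an entropic risk constraint. Lee et al. [8] treat per-stage risk constraints by duality at fixed thresholds, under a constraint qualification. Ren, Ni and Kamgarpour [9] reduce finite-step spectral constraints to expectation constraints, exactly so when the thresholds are chosen correctly.

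For a general MDP, the standard route from these reductions to a global guarantee is to enumerate thresholds on a grid, at a cost that is a power of $1/\varepsilon$. Hu, Pesenti and Shi [10] avoid enumeration by nested bisection and golden-section search, but their portfolio problem is jointly convex in control and threshold. We know of no earlier global bound for the non-convex problem of [1] that is polylogarithmic in $1/\varepsilon$ for most budgets. NP-hardness is known for mean-variance MDPs [11] and for many CVaR constraints [12]. Our hardness result has one constraint and persists under Gaussian noise.

Our algorithm belongs to the family of sandwich methods [13]. Averaging over the budget is a form of smoothed analysis [14], which Kelner and Nikolova [15] applied to low-rank quasi-concave minimization. Here only one scalar is perturbed.

Section II states the problem and Section III proves three structural lemmas. Section IV contains the algorithm and the main theorem. Section V treats finite models, and Section VI lists what remains open.

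## II. PROBLEM FORMULATION

The model is that of [1]. The state space $\mathcal X$ and control space $\mathcal U$ are compact metric spaces, and the kernel $p(dx'|x,u)$ is weakly continuous. The reward $r$ and cost $c$ are continuous and, after a change of units, take values in $[0,1]$. Controls are applied at times $0,\dots,T$ from a fixed state $x_0$. Put $H=T+1$. The accumulated cost is

$$Y_0=0,\qquad Y_{t+1}=Y_t+c(X_t,u_t)+\xi_{t+1}.$$

Each $\xi_{t+1}$ has mean zero and density $\phi$, and is independent of the past and of $X_{t+1}$. Policies may randomize and may depend on the history of states, controls and accumulated costs.

Except in Corollary 1, the first control lies in a finite set $\mathcal U_0\subset\mathcal U$ with $A$ elements. If $\mathcal U$ is finite, take $\mathcal U_0=\mathcal U$.

Fix $\alpha\in(0,1)$. For a policy $\pi$ let

$$R(\pi)=\mathbb E\sum_{t=0}^T r(X_t,u_t),\qquad F(\pi,\beta)=\beta+\frac1\alpha\,\mathbb E(Y_H-\beta)^+ .$$

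The CVaR of $Y_H$, that is, its mean over its upper $\alpha$-tail, equals $\Xi(\pi)=\min_\beta F(\pi,\beta)$ by [3]. The problem is

$$\text{rMDP}_\alpha:\qquad v(C)=\sup\{R(\pi):\ \Xi(\pi)\le C\},$$

where $v(C)=-\infty$ if no policy is feasible.

An **$\varepsilon$-solution** is either a correct report that $v(C)=-\infty$, or a policy $\pi$ and a number $W$ with

$$\Xi(\pi)\le C+\varepsilon,\qquad R(\pi)\ge W\ge v(C)-\varepsilon .$$

The rates use the following hypotheses.

**(H1)** The total variation $\mathrm{TV}(\phi)$ is finite. We then put $\Gamma=1+(H+1)\mathrm{TV}(\phi)$.

**(H2)** In addition to (H1), $\phi$ extends holomorphically to a strip $|\operatorname{Im}z|<s_0$, and $\sup_{|s|<s_0}\int|\phi(y+is)|\,dy<\infty$.

Gaussian, logistic and Student densities satisfy (H2).

*Example:* A duality gap occurs even with Gaussian noise. Take $T=0$, $\mathcal U=\{0,1\}$ and $r=c=u$. The two pure policies have CVaR values $\Xi_0$ and $\Xi_0+1$, attained at different, unique thresholds. Playing $u=1$ with probability $q\in(0,1)$ therefore gives $R=q$ and $\Xi>\Xi_0+q$. Hence $v(C)<C-\Xi_0$ for $\Xi_0<C<\Xi_0+1$. On the other hand, averaging the Lagrangians of the two pure policies shows that $\inf_{\lambda\ge0}\sup_\pi[R-\lambda(\Xi-C)]\ge C-\Xi_0$.

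## III. PRELIMINARIES

Let $\zeta=\xi_1+\dots+\xi_H$, and choose $z_\alpha$ with $\mathbb P(\zeta>z_\alpha)=\alpha$. Since $\zeta\le Y_H\le\zeta+H$, every $F(\pi,\cdot)$ has a minimizer in $[z_\alpha,z_\alpha+H]$. Fix a compact interval $B$ of length at most $H+1$ that contains this one.

For $\lambda\ge0$ and $u\in\mathcal U_0$, define

$$Q_u(\lambda,\beta)=\sup_{\pi:\,u_0=u}\,[R(\pi)-\lambda F(\pi,\beta)],\qquad g=\max_{u\in\mathcal U_0}Q_u .$$

These functions are continuous, and convex in $\lambda$. Given $\Lambda>0$, put

$$w(C)=\max_{\beta\in B}\ \min_{0\le\nu\le\Lambda}\,[g(\nu,\beta)+\nu C].$$

A feasible policy has $F(\pi,\beta)\le C$ for some $\beta\in B$. Consequently

$$v(C)\le w(C).\tag{1}$$

In the variable $y=Y_t-\beta$, the dynamic programming equations do not involve $\beta$ [4]. They are $J^\lambda_H(x,y)=-\lambda y^+/\alpha$ and

$$J^\lambda_t(x,y)=\max_{u}\Big\{r(x,u)+\iint J^\lambda_{t+1}\big(x',y+c(x,u)+s\big)\phi(s)\,ds\,p(dx'|x,u)\Big\}.\tag{2}$$

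With $G_u(\lambda,y)=\int J_1^\lambda(x,y)\,p(dx|x_0,u)$ and $c_u=c(x_0,u)$, we have

$$Q_u(\lambda,\beta)=r(x_0,u)-\lambda\beta+\int G_u(\lambda,y)\,\phi(y+\beta-c_u)\,dy.\tag{3}$$

Also,

$$G_u(\lambda,y)=\sup\ \mathbb E\Big[\sum_{t=1}^T r(X_t,u_t)-\frac\lambda\alpha\,(y+Y_H-Y_1)^+\Big].\tag{4}$$

The supremum is over continuation policies that observe the states and the increments $Y_t-Y_1$. This class does not depend on $(\lambda,y)$. We repeatedly use the fact that a difference of two suprema over one class lies between the infimum and the supremum of the individual differences.

The first lemma bounds curvature in $\lambda$ simultaneously for all thresholds. For $\omega=\Lambda/n$ and $1\le j<n$, let

$$m_j=\frac1\omega\max_{u\in\mathcal U_0,\ \beta\in B}\big[Q_u((j+1)\omega,\beta)-2Q_u(j\omega,\beta)+Q_u((j-1)\omega,\beta)\big].$$

**Lemma 1:** We have $0\le m_j\le H/\alpha$. Under (H1),

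$$\sum_j m_j\le \frac{A\Gamma H}{\alpha},\qquad \sum_j j\,\omega\, m_j\le A\Gamma H .$$

*Proof:* Fix $u$ and $y$. Write $G_j=G_u(j\omega,y)$ and $D_j=G_{j+1}-2G_j+G_{j-1}\ge0$. The expectations in (4) are affine in $\lambda$. Their intercepts lie in $[0,H]$. Their slopes lie in one interval of length $H/\alpha$, because the noise has the same law under every policy.

The secant slopes $(G_{j+1}-G_j)/\omega$ lie in that interval too, so $\sum_jD_j\le\omega H/\alpha$. The secant intercepts $I_j=(j+1)G_j-jG_{j+1}$ lie in $[0,H]$ and satisfy $I_{j-1}-I_j=jD_j$. Thus $\sum_jjD_j\le H$.

By (3), the second difference of $Q_u$ is $\int D_j(y)\phi(y+\beta-c_u)\,dy$. This gives the first claim. Under (H1), the supremum of $\phi$ on an interval is at most its value at the left endpoint plus its variation there. Hence

$$\int\sup_{\beta\in B}\phi(y+\beta-c_u)\,dy\le\Gamma .$$

Integrate the two bounds on $D_j$ against this envelope and sum over $u$. ∎

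The second lemma counts stationary thresholds.

**Lemma 2:** Under (H2) there is a finite $d$, depending only on $\phi,H,\alpha$, such that $\partial_\beta Q_u(\lambda,\cdot)$ has at most $d$ zeros in $B$ for all $u$ and all $\lambda>0$. For $N(0,\sigma^2)$ noise one may take

$$d=\log_2\frac4{\bar\alpha}+3\Big(\frac{H+1}{\sigma}+\sqrt H\Big)^2,\qquad\bar\alpha=\min\{\alpha,1-\alpha\}.\tag{5}$$

*Proof:* By (4), $G_u(\lambda,\cdot)$ is nonincreasing and $(\lambda/\alpha)$-Lipschitz. So $f=-(\alpha/\lambda)\partial_yG_u$ lies in $[0,1]$ almost everywhere, and (3) gives

$$\partial_\beta Q_u=\frac\lambda\alpha\,(h(\beta)-\alpha),\qquad h(\beta)=\int f(y)\,\phi(y+\beta-c_u)\,dy .$$

For every policy, $\partial_\beta F=1-\mathbb P(Y_H>\beta)/\alpha$. Comparing increments in the definition of $Q_u$ yields

$$\mathbb P(\zeta>\beta)\le h(\beta)\le\mathbb P(\zeta+H>\beta).\tag{6}$$

By (H2), the functions $h$ arising from all models, $u$ and $\lambda$ are holomorphic and uniformly bounded on the strip. Suppose that the number of roots of $h=\alpha$ in $[z_\alpha-1,z_\alpha+H+1]\supset B$ tends to infinity along some sequence. Montel's theorem gives a locally uniformly convergent subsequence. By (6), its limit is not the constant $\alpha$. Hurwitz's theorem then bounds the number of roots along the subsequence, a contradiction.

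For Gaussian noise, $h$ is entire and $|h(\beta+is)|\le e^{s^2/2\sigma^2}$. If $Z$ is standard normal and $z\ge0$, then

$$\frac{\mathbb P(Z>z-1)}{\mathbb P(Z>z)}=\mathbb E[e^{Z-1/2}\mid Z>z]\ge\frac{\mathbb P(Z>-1)}{\mathbb P(Z>0)}>\frac32 .$$

Take $\beta_0=z_\alpha-\sigma\sqrt H$ if $\alpha\le1/2$, and $\beta_0=z_\alpha+H+\sigma\sqrt H$ otherwise. By (6) and symmetry, $|h(\beta_0)-\alpha|\ge\bar\alpha/2$.

The interval $B$ lies within distance $\varrho=H+1+\sigma\sqrt H$ of $\beta_0$. On the disc of radius $2\varrho$ about $\beta_0$ we have $|h-\alpha|\le2e^{2\varrho^2/\sigma^2}$. Jensen's formula bounds the number of roots within distance $\varrho$ by $\log_2(4e^{2\varrho^2/\sigma^2}/\bar\alpha)$, which is at most (5). ∎

The third lemma transfers this bound from thresholds to budgets. Its connectedness argument is borrowed from elementary proofs of the minimax theorem [16].

**Lemma 3:** Assume (H2). For every $\lambda\in(0,\Lambda]$ there is a set $Z_\lambda$ of at most $4Ad+5$ points such that $C\mapsto w(C)-\lambda C$ is monotone on every interval disjoint from $Z_\lambda$.

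*Proof:* A maximum of finitely many continuous monotone functions on an interval is quasi-convex, so it has at most two monotone pieces. By Lemma 2, $B$ splits into at most $Ad+1$ intervals on which every $Q_u(\lambda,\cdot)$ is monotone. Thus $B$ is covered by $D\le2Ad+2$ closed intervals $B_i$ on which $g(\lambda,\cdot)$ is monotone. Put

$$\psi_i(C)=\max_{\beta\in B_i}\ \min_{0\le\nu\le\Lambda}\,[g(\nu,\beta)+(\nu-\lambda)C],$$

so that $w(C)-\lambda C=\max_i\psi_i(C)$.

We claim that $\psi_i$ is quasi-concave. Otherwise there are $C_1<C<C_2$ with

$$\psi_i(C)<\vartheta:=\min\{\psi_i(C_1),\psi_i(C_2)\}.$$

Let $\beta_1,\beta_2$ attain the maxima at $C_1,C_2$, and let $I$ be the segment between them. Taking $\nu=\lambda$ gives $g(\lambda,\beta_1)\ge\vartheta$ and $g(\lambda,\beta_2)\ge\vartheta$. By monotonicity, $g(\lambda,\cdot)\ge\vartheta$ on $I$.

For each $\beta\in I$, the set

$$\{\nu\in[0,\Lambda]:\ g(\nu,\beta)+(\nu-\lambda)C<\vartheta\}$$

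is therefore a nonempty interval that misses $\lambda$. It lies entirely to the left or entirely to the right of $\lambda$. By continuity, each alternative holds on a relatively open subset of $I$. For $\nu>\lambda$,

$$g(\nu,\beta_1)+(\nu-\lambda)C\ge g(\nu,\beta_1)+(\nu-\lambda)C_1\ge\vartheta,$$

so the left alternative holds at $\beta_1$. Symmetrically, the right alternative holds at $\beta_2$. This contradicts the connectedness of $I$ and proves the claim.

Each $\psi_i$ is continuous and quasi-concave, so it has at most two monotone pieces. At most $D$ points therefore cut $\mathbb R$ into intervals on which all the $\psi_i$ are monotone. On each of these intervals their maximum needs at most one further cut. The total is at most $2D+1\le4Ad+5$. ∎

## IV. A GLOBAL OFFLINE ALGORITHM FOR THE rMDP PROBLEM

Fix $\varepsilon\in(0,1/2]$ and set

$$\tau=\frac\varepsilon6,\qquad\Lambda=\frac{H+1}\varepsilon,\qquad K=\Big\lceil\log_2\frac{3H(H+1)}{\alpha\varepsilon^2}\Big\rceil .$$

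A **sweep** at $\lambda\in[0,\Lambda]$ returns, for each $u\in\mathcal U_0$, a function $L_u^\lambda(\nu,\beta)$ that is affine in $\nu$, and policies $\pi^\lambda_{u,\beta}$ that start with $u$. For all $\beta\in B$ and $\nu\in[0,\Lambda]$ we require

$$L_u^\lambda(\nu,\beta)\le R(\pi^\lambda_{u,\beta})-\nu F(\pi^\lambda_{u,\beta},\beta),\qquad L_u^\lambda(\lambda,\beta)\ge Q_u(\lambda,\beta)-\tau.\tag{7}$$

One backward pass of (2), which also evaluates the reward and the shortfall of the greedy rule, achieves this with no error. The policy for $\beta$ starts from $y=-\beta$, plays $u$, and then follows that rule. The tolerance $\tau$ allows for numerical error.

The algorithm maintains a grid $\mathcal G\subset[0,\Lambda]$ of swept multipliers. Let $\overline Q_u(\cdot,\beta)$ be the piecewise linear interpolant of the values $L_u^\lambda(\lambda,\beta)$, $\lambda\in\mathcal G$. Define

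$$\overline g=\max_u\overline Q_u,\qquad\underline g=\max_{\lambda\in\mathcal G,\,u}L_u^\lambda .$$

By (7) and convexity,

$$\overline g\ge g-\tau,\qquad\underline g\le g,\qquad\underline g\ge\overline g\ \text{ on }\mathcal G\times B.\tag{8}$$

---

**Algorithm 1**

Set $\mathcal G=\{0,\Lambda\}$ and sweep at both points. All minima below are over $\nu\in[0,\Lambda]$.

1. Choose $\beta\in B$ for which $\overline W=\min_\nu[\overline g(\nu,\beta)+\nu C]$ is within $\tau$ of its supremum over $B$.
2. Compute $W=\min_\nu[\underline g(\nu,\beta)+\nu C]$ and a minimizer $\nu^*$.
3. If $\overline W-W>4\tau$, add to $\mathcal G$ the midpoint of a grid cell containing $\nu^*$, sweep there, and go to Step 1.
4. If $W<-1$, report infeasibility. Otherwise find probability weights with $\sum_{\lambda,u}\theta_{\lambda,u}L^\lambda_u(\nu,\beta)+\nu C\ge W$ for all $\nu\in[0,\Lambda]$. Return $W$ and the policy that selects $\pi^\lambda_{u,\beta}$ with probability $\theta_{\lambda,u}$ at time zero.

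---

**Remarks.** (1) The weights in Step 4 exist by the optimality condition at $\nu^*$, and two active affine pieces suffice. The output thus needs only one initial coin toss.

(2) Step 1 is a one-dimensional maximization over stored functions and uses no sweep. Section V accounts for its cost.

**Convergence Analysis:** Let $N$ be the number of sweeps.

**Theorem 1:** Let $\mathcal U_0$ have $A$ elements.

(a) For every noise density and every $C$, Algorithm 1 stops with an $\varepsilon$-solution.

(b) Under (H1), for every $C$,

$$N\le2+K\big(1+\sqrt{6A\Gamma H/\varepsilon}\big).$$

(c) Under (H2), let $M=8(4Ad+5)A\Gamma H/\alpha$. There is a finite family of intervals, independent of $C$, of total length at most $MK$, such that for every $C$

$$N\le2+11K+\Theta(C),$$

where $\Theta(C)$ is the number of these intervals that contain $C$. Each interval has length at least $\varepsilon^2/(H+1)$. In particular, if $C$ is random with density at most $\kappa$, then

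$$\mathbb E N\le2+(11+\kappa M)K=O(\log(1/\varepsilon)).$$

For Gaussian noise, (5) and $\Gamma\le1+(H+1)/\sigma$ bound $M$ by a polynomial in $A$, $H$, $1/\sigma$, $1/\alpha$ and $\log(1/\bar\alpha)$.

*Proof:* **Correctness.** At each iteration, (8) and Step 1 give

$$w(C)\le\overline W+2\tau.\tag{9}$$

At termination, (1) therefore gives $v(C)\le w(C)\le W+\varepsilon$. If $W<-1$, then $v(C)<0$, so the problem is infeasible. Otherwise (7) shows that the returned mixture satisfies

$$R(\pi)-\nu\,(F(\pi,\beta)-C)\ge W\qquad\text{for all }\nu\in[0,\Lambda].$$

The choice $\nu=0$ gives $R(\pi)\ge W$. The choice $\nu=\Lambda$ gives $\Xi(\pi)\le F(\pi,\beta)\le C+(H+1)/\Lambda=C+\varepsilon$.

**A split cell has curvature.** Cells of level $k$ have width $\omega=\Lambda2^{-k}$ and the form $[a,b]=[j\omega,(j+1)\omega]$. Suppose that such a cell is split. Let $\beta,\nu^*,W,\overline W$ be the values at that iteration, and put $\Delta=\overline W-W>4\tau$. By the definition of $\overline W$,

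$$\Delta\le\overline g(\nu^*,\beta)-\underline g(\nu^*,\beta).$$

Suppose $j\ge1$, write $\nu^*=a+\theta\omega$, and suppress $\beta$. For every $u$, (7) gives

$$\overline Q_u(\nu^*)\le(1-\theta)Q_u(a)+\theta Q_u(b),$$

$$L_u^a(\nu^*)=(1+\theta)L_u^a(a)-\theta L_u^a(a-\omega)\ge(1+\theta)Q_u(a)-\theta Q_u(a-\omega)-2\tau .$$

Subtracting, we get $\Delta\le\omega m_j+2\tau$. Hence

$$\omega m_j>2\tau,\qquad\Delta<2\omega m_j.\tag{10}$$

If $j=0$ and $k\ge1$, the mirror argument with $L^b_u$ gives $\omega m_1>2\tau$.

Since every $m_j$ is at most $H/\alpha$, a split at level $k\ge1$ requires $2^k<\Lambda H/(2\alpha\tau)\le2^K$. So only levels $0,\dots,K-1$ contain split cells. This proves (a). If $n_k$ cells of level $k$ are split, then $N=2+\sum_{k<K}n_k$.

**Worst case.** By (10) and Lemma 1, the positive indices of the split cells of one level sum to at most $A\Gamma H/(2\tau)$. A sum of $n$ distinct positive integers is at least $n^2/2$. Thus $n_k\le1+\sqrt{A\Gamma H/\tau}$, which proves (b).

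**A split cell constrains the slope of $w$.** Consider a split cell with $3\le j\le2^k-3$. This excludes at most five cells per level. Put $s=\Delta/\omega$, so that $0<s<2m_j$ by (10).

The convex function $f(\nu)=\underline g(\nu,\beta)+\nu C$ has minimum $W$, attained in $[a,b]$. By (8), both $f(a)$ and $f(b)$ are at least $\overline W=W+\omega s$. Convexity gives

$$f(\nu)\ge W+s\max\{a-\nu,\ 0,\ \nu-b\}\qquad(0\le\nu\le\Lambda).$$

Since $g\ge\underline g$, it follows that

$$w(C+s)\ge\min_\nu[f(\nu)+\nu s]\ge W+as,$$

$$w(C-s)\ge\min_\nu[f(\nu)-\nu s]\ge W-bs .$$

By (9), $w(C)\le W+\Delta+2\tau<W+2\omega s$. Define $\lambda_j^-=(j-2)\omega$ and $\lambda_j^+=(j+3)\omega$, both of which lie in $(0,\Lambda]$. We obtain

$$w(C+s)-w(C)>\lambda_j^-s,\qquad w(C)-w(C-s)<\lambda_j^+s.\tag{11}$$

**Counting.** For each level $k<K$ and each $3\le j\le2^k-3$ with $\omega m_j>2\tau$, include in our family the intervals

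$$[z-2m_j,\ z+2m_j],\qquad z\in Z_{\lambda_j^-}\cup Z_{\lambda_j^+}.$$

They do not depend on $C$ or on the choices made by the algorithm. Each has length $4m_j>8\tau/\Lambda>\varepsilon^2/(H+1)$. By Lemmas 1 and 3, their total length at one level is at most $8(4Ad+5)\sum_jm_j\le M$.

Call a split cell with $3\le j\le2^k-3$ *regular* if none of its intervals contains $C$. For a regular cell, Lemma 3 shows that both functions $x\mapsto w(x)-\lambda_j^\pm x$ are monotone on $[C-s,C+s]$. The strict inequalities (11) fix the directions: $w(x)-\lambda_j^-x$ is nondecreasing there, and $w(x)-\lambda_j^+x$ is nonincreasing.

If $j<j'$ are regular cells of the same level, these properties hold on a common neighborhood of $C$. Hence $\lambda_{j'}^-\le\lambda_j^+$, that is, $j'-j\le5$. So each level has at most six regular cells and five excluded cells. Every other split cell has an interval of its own that contains $C$. Therefore $N\le2+11K+\Theta(C)$. Since $\int\Theta\le MK$, the bound on $\mathbb EN$ follows. ∎

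The first corollary covers the full model of [1].

**Corollary 1:** Suppose all of the compact set $\mathcal U$ is available at time zero. For every noise density there is a finite $\mathcal U_0\subset\mathcal U$, depending on $\varepsilon$, such that Algorithm 1 returns a $2\varepsilon$-solution of the unrestricted problem for every $C$.

*Proof:* Backward induction in (2) shows that $Q_u(\lambda,\beta)$ is jointly continuous on $\mathcal U\times[0,\Lambda]\times B$. Every sufficiently fine net $\mathcal U_0$ therefore satisfies $g\ge\sup_{u\in\mathcal U}Q_u-\varepsilon$. The unrestricted value is then at most $w(C)+\varepsilon\le W+2\varepsilon$. Since $2\varepsilon\le1$, the correctness argument is unchanged. ∎

The second corollary treats a fixed budget and exact feasibility.

**Corollary 2:** Assume (H2), with $\mathcal U_0$ finite.

(i) For Lebesgue-almost every fixed $C$, an $\varepsilon$-solution is obtained with $O\big(\log(1/\varepsilon)(\log\log(1/\varepsilon))^2\big)$ sweeps as $\varepsilon\to0$.

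(ii) Let $\delta\in(0,1)$. For every feasible $C$ outside a set of measure $2\delta$, a policy with $\Xi(\pi)\le C$ and $R(\pi)\ge v(C)-\varepsilon$ is obtained with $O\big((M/\delta)\log(H/(\alpha\varepsilon\delta))\big)$ sweeps.

*Proof:* (i) Round $\varepsilon$ down to the nearest $\varepsilon_i=2^{-2^i}$, which at most doubles $\log(1/\varepsilon)$. At accuracy $\varepsilon_i$, the set $\{\Theta>i^2K\}$ has measure at most $M/i^2$. Apply the Borel–Cantelli lemma.

(ii) Run the algorithm with accuracy $\eta=\varepsilon\delta/(3H)$ and budget $C-\eta$. By Markov's inequality, the bound on sweeps fails on a set of measure at most $\delta$. The feasible $C$ for which $C-\eta$ is infeasible have measure at most $\eta$.

On feasible budgets, $v$ is nondecreasing with values in $[0,H]$. The integral of $v(C)-v(C-\eta)$ over the budgets with $C-\eta$ feasible is therefore at most $H\eta$. This difference exceeds $\varepsilon/2$ on a set of measure at most $2H\eta/\varepsilon$. Finally, $\eta+2H\eta/\varepsilon\le\delta$ and $\eta\le\varepsilon/2$. ∎

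## V. THE COMPLEXITY OF FINITE rMDPs

Now let $\mathcal X$ and $\mathcal U=\mathcal U_0$ be finite, and let the noise be $N(0,\sigma^2)$. The accumulated cost is still a continuous variable, so a bound on sweeps is not yet a bound on running time.

All data, including $\alpha,\sigma,C,\varepsilon$, are rationals written in binary. Let $S$ be the input length plus $H+\sigma+1/\sigma$. Asking for accuracy $\varepsilon=2^{-b}$ adds only $O(b)$ to $S$. Since inputs are rational, we measure sets of budgets on a fine lattice.

**Theorem 2:** For finite models with Gaussian noise, Algorithm 1 can be implemented in $\mathrm{poly}(S,N)$ bit operations. Consequently, for every $\delta\in(0,1)$ and every rational mesh $0<\rho\le\varepsilon^2/(H+1)$, it computes an $\varepsilon$-solution in time $\mathrm{poly}(S,1/\alpha,1/\delta)$ for all but at most $\delta/\rho$ budgets $C\in\rho\mathbb Z$.

*Proof:* We use two standard facts [17]. The real roots of a rational polynomial can be isolated and refined to a prescribed number of bits in polynomial time. First-order sentences over the reals with a fixed number of variables can be decided in time polynomial in their length and their degrees.

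A rational interval $B$ is found by approximating the Gaussian quantile. Its endpoints have magnitude $\mathrm{poly}(S)$.

**Truncation.** Let $\ell$ be a sufficiently large polynomial in $S$. Let $I=[-y_*,y_*]$, where

$$y_*=\big\lceil\max_{\beta\in B}|\beta|+H+H\sigma\ell\big\rceil .$$

Kill the process when $Y_t-\beta$ leaves $I$, discarding the later rewards and the terminal shortfall $(Y_H-\beta)^+$. Killing requires some $|\xi_t|>\sigma\ell$, which has probability at most $2He^{-\ell^2/2}$. By the Cauchy–Schwarz inequality, the expected reward and shortfall change by at most $2^{-\ell}$, uniformly over policies and $\beta\in B$.

The killed transition operator is

$$(\mathcal Kf)(x,u,y)=\sum_{x'}p(x'|x,u)\int_If(x',y')\,\phi(y'-y-c(x,u))\,dy'.$$

It is nonexpansive in the supremum norm. Let $f$ be piecewise polynomial with rational data and $|f|\le H+y_*+1$. Replace $\phi$ by a rational approximation of its Taylor polynomial, of degree $O(y_*^2/\sigma^2+\ell+S)$. Integrate exactly, and round the coefficients. In polynomial time this gives a polynomial in $y$ that is within $2^{-\ell}$ of $\mathcal Kf$ on $I$. Its degree and coefficient lengths are bounded by one polynomial in $S$, independently of $f$, so they do not grow from stage to stage.

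**A sweep.** Start from $a_H=0$ and $b_H(x,y)=y^+$. At stage $t$, compute as above the polynomials

$$\tilde a_t\approx r+\mathcal Ka_{t+1},\qquad\tilde b_t\approx\mathcal Kb_{t+1}.$$

Choose a rule $u_t(x,y)$ that maximizes $\tilde a_t-(\lambda/\alpha)\tilde b_t$ over controls to within $2^{-\ell}$. It can be taken piecewise constant in $y$, with polynomially many rational breakpoints. To find them, approximate the roots of the nonzero pairwise differences of these polynomials. Polynomially many bits suffice, since their Lipschitz constants on $I$ are at most $2^{\mathrm{poly}(S)}$. Define $a_t,b_t$ by substituting this rule into $\tilde a_t,\tilde b_t$.

Let $\pi^\lambda_{u,\beta}$ play $u$ and then follow these rules, acting arbitrarily outside $I$. Put

$$\tilde L(\nu,\beta)=\tilde a_0(x_0,u,-\beta)-\nu\big(\beta+\tilde b_0(x_0,u,-\beta)/\alpha\big).$$

By nonexpansiveness, errors add over the stages. Including truncation, they total at most $e=(H+1)(2+\Lambda/\alpha)2^{-\ell}$. That is, $\tilde L$ is within $e$ of $R-\nu F$ for this policy, and $\tilde L(\lambda,\beta)\ge Q_u(\lambda,\beta)-e$. Take $\ell$ large enough that $e\le\tau/2$. Then $L_u^\lambda=\tilde L-\tau/2$ satisfies (7).

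**The other steps.** For a rational $\vartheta$ and a rational subinterval $B'\subset B$, the statement

$$\exists\beta\in B'\ \ \forall\nu\in[0,\Lambda]:\quad\overline g(\nu,\beta)+\nu C\ge\vartheta$$

is a sentence in two variables with $O(NA)$ polynomial inequalities. Bisect on $\vartheta$ to accuracy $\tau/2$. Then bisect on $B'$ until the objective varies by at most $\tau/2$ on it. This performs Step 1 with $\mathrm{poly}(S)$ decisions. Steps 2 and 4 are linear programs, and all grid points have $\mathrm{poly}(S)$ bits. This proves the first assertion.

Each interval in Theorem 1(c) has length at least $\rho$, so its number of lattice points is at most twice its length divided by $\rho$. Thus $\sum_{C\in\rho\mathbb Z}\Theta(C)\le2MK/\rho$. It follows that $\Theta(C)\le2MK/\delta$ for all but $\delta/\rho$ lattice budgets. ∎

The exceptional budgets cannot be removed unless P = NP.

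**Theorem 3:** Computing an $\varepsilon$-solution of a finite model with Gaussian noise, with $\varepsilon$ given in binary, is NP-hard. This holds with two controls, $\alpha=1/2$, $\sigma\le1$, and $H$ and $1/\sigma$ polynomially bounded.

The reduction produces a concave quadratic of rank one, the source of hardness in [18]. Its first part adapts the projection of a Klee–Minty cube onto a parabola [19].

*Proof:* We reduce from unweighted MAX-CUT, which is NP-complete [20]. Take a graph with vertices $1,\dots,n$, with $m\ge1$ edges and maximum cut size $k^*$. Its signed vertex-edge incidence matrix $D$ satisfies

$$\max\{s^\top Dt:\ s\in[-1,1]^n,\ t\in[-1,1]^m\}=2k^*,$$

and the maximum is attained at sign vectors. The controls are $u=\pm1$.

**A chain that encodes the cut.** Put $\gamma=1/(28m)$. The chain has one state per edge, and two states $z_k,o_k$ at each level $k=1,\dots,n+1$. It starts at each of $z_1,o_1$ with probability $(1-\gamma)/2$, and at each edge state with probability $\gamma/m$.

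To *enter level $k$ with bias $x$* is to move to $z_k$ with probability $(1+x)/2$ and to $o_k$ otherwise. For $k\le n$ the transitions are as follows.

- From $z_k$, enter level $k+1$ with bias $2\gamma u$.
- From $o_k$, enter level $k+1$ with bias $0$.
- From edge $e$, choose an endpoint $k$ uniformly and enter level $k+1$ with bias $\gamma^{2k}D_{ke}u$.

For any policy, let $\mu_k$ and $q_k$ be the sum and the difference of the probabilities of visiting $z_k$ and $o_k$. Then $\mu_k\in[1-\gamma,1]$ does not depend on the policy, $\mu_{n+1}=1$, $q_1=0$ and $|q_k|\le2\gamma$. Let $s_k$ and $t_e$ be the mean controls given a visit to $z_k$ and to $e$. We have

$$q_{k+1}=\gamma s_k(\mu_k+q_k)+e_k,\qquad e_k=\frac{\gamma^{2k+1}}{2m}(Dt)_k .$$

Squaring gives

$$q_{k+1}^2-\gamma^2q_k^2\le\gamma^2(\mu_k^2+2\mu_kq_k)+2\gamma s_k(\mu_k+q_k)e_k+e_k^2,\tag{12}$$

with equality when $s_k=\pm1$. Define

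$$a=q_{n+1},\qquad b=\sum_{k=1}^n\gamma^{2(n-k+1)}(\mu_k^2+2\mu_kq_k),\qquad\chi=\frac{\gamma^{2n+2}}m .$$

Multiply (12) by $\gamma^{2(n-k)}$ and sum over $k$. The left side telescopes, and

$$a^2-b\le\chi\,(s^\top Dt+E),\qquad|E|\le6\gamma m+\gamma^2m/2\le1/4,$$

with equality when $s$ is a sign vector. The bound on $E$ uses $|\mu_k+q_k-1|\le3\gamma$, $|(Dt)_k|\le m$ and $\sum_k|(Dt)_k|\le2m$. Thus

$$a^2-b\le\chi(2k^*+\tfrac14)\ \text{ for every policy},\qquad a^2-b\ge\chi(2k^*-\tfrac14)\ \text{ for some policy}.\tag{13}$$

**The MDP.** Let $\eta=2^{-\ell}$, with $\ell$ large and chosen below. Take $H=(n+2)^2$ and $\sigma=1/(5\ell(n+2))$. The total noise $\zeta$ then has standard deviation $\varsigma=1/(5\ell)$. Let $\kappa$ be a positive rational within $\eta^4$ of $\varsigma\sqrt{2\pi}\,\eta^2/8$.

From $x_0$, control $u$ leads to one of four branches. Each pays its base cost in unit steps and ends in an absorbing state with no cost or reward.

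| Branch | Probability | Base cost |
|---|---|---|
| low | $1/4-\eta u/4$ | 0 |
| middle | $1/2$ | 1 |
| high | $1/8+\eta u/4$ | 2 |
| chain | $1/8$ | 2 |

The last branch runs the chain after paying its base cost, and $a,b$ are defined conditionally on that branch. Write $4\kappa b-2\eta a=\text{const}+\sum_kw_kq_k$. Charge $|w_k|+w_k$ at $z_k$ and $|w_k|-w_k$ at $o_k$. These costs lie in $[0,1]$. Their conditional expected total is

$$\bar b=b_0+4\kappa b-2\eta a,$$

where $b_0$ is a known rational constant.

Give reward $(1+u)/16$ at $x_0$, reward $1$ at $o_{n+1}$, and no other reward. With $\theta=\mathbb Eu_0$,

$$R(\pi)=(2+\theta-a)/16.\tag{14}$$

**Its CVaR.** The noise $\zeta$ is independent of the branch. The base cost is at least $1$ with probability at least $3/4-\eta/4$, and the same bound holds for the low and middle branches together. The median of $Y_H$ therefore lies in $[1/2,3/2]$, and it suffices to consider $\beta=1+x$ with $|x|\le1/2$.

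Replace $(Y_H-\beta)^+$ by $0$ on the low branch, and by $Y_H-\beta$ on the high and chain branches. This changes $F$ by at most $2\mathbb E(\zeta-1/2)^+\le\eta^4$. Hence, for every policy,

$$F(\pi,1+x)=\frac32+\frac{\eta\theta}2+\frac{\bar b}4+\frac{1-\eta\theta}2\,x+\mathbb E(\zeta-x)^++O(\eta^4).$$

Here and below the implied constants are absolute. Let $\Phi$ be the standard normal distribution function. The two terms involving $x$ are minimized at $x=\varsigma\,\Phi^{-1}((1+\eta\theta)/2)$, which lies in $[-1/2,1/2]$. Their minimum is

$$\varsigma\,\Phi'(x/\varsigma)=\frac\varsigma{\sqrt{2\pi}}-\kappa\theta^2+O(\eta^4).$$

Let $\Xi_0$ be a rational within $\eta^4$ of $3/2+b_0/4+\varsigma/\sqrt{2\pi}$. Then

$$\Xi(\pi)=\Xi_0+\frac\eta2(\theta-a)-\kappa(\theta^2-b)+O(\eta^4).\tag{15}$$

**The reduction.** To decide whether $k^*\ge k$, set $C=\Xi_0-\kappa\chi(2k-1)$ and $\varepsilon=\eta^4$. The quantity $\kappa\chi$ has order $\eta^2\chi/\ell$. We can therefore choose $\ell=O(n\log(2m))$ so that the total $O(\eta^4)$ error in each comparison below is less than $\kappa\chi/2$. The instance has polynomial size.

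Suppose $k^*\ge k$. Use the second policy in (13), and randomize the first control so that $\theta=a$. By (14) and (15), $R=1/8$ and $\Xi\le C$. So every $\varepsilon$-solution returns some $W\ge1/8-\varepsilon$.

Conversely, suppose an $\varepsilon$-solution returns $W\ge1/8-\varepsilon$. By (14), its policy has $\theta\ge a-16\varepsilon$. The function $\theta\mapsto\eta\theta/2-\kappa\theta^2$ is increasing and $1$-Lipschitz on $[-2,2]$. So (13) and (15) give

$$C+\varepsilon\ge\Xi(\pi)\ge\Xi_0-\kappa\chi(2k^*+\tfrac14)-O(\eta^4).$$

Thus $2k-1\le2k^*+3/4$, and $k^*\ge k$ by integrality. ∎

## VI. DISCUSSION AND FURTHER WORK

In [1], the cost noise provides the continuity needed for an optimal policy to exist. We have shown that it also has an algorithmic effect. Under (H2), with finitely many initial controls, it limits the oscillation of the value as a function of the budget. Global optimization then takes logarithmically many sweeps on average, despite the duality gap. For finite Gaussian models, Theorems 2 and 3 show that high precision is tractable for most budgets and NP-hard for worst-case ones.

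Several questions remain. Corollary 1 covers arbitrary compact control sets, but the net grows as $\varepsilon$ decreases, so the logarithmic rate is not established there. We have not optimized $M$, and its factor $1/\alpha$ matters for very rare events. Our results also assume a known model, a finite horizon and a single constraint. Several constraints would require a replacement for Lemma 3, whose proof uses the ordering of the multipliers.
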